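# Every KL-Regularised MDP Has a Terminal Representation of Near-Linear Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The terminal representation (TR) stores $T$ numbers at each state of a Markov decision process (MDP) with $T$ terminal states. From them it recovers the optimal value for any terminal reward without further planning. The construction rests on linear solvability, which fails under noisy transitions. We prove that the compactness of the TR survives this failure. Every KL-regularised MDP has a representation from which $\epsilon$-accurate values and $\epsilon$-optimal policies are decoded locally, simultaneously for all terminal rewards in a range of $B$ temperature units. For fixed $B$ and $\epsilon$, each row has size $T$ times a polylogarithm of the number of states, whatever the dynamics and the horizon. For large $B$, the dependence on accuracy is $\epsilon^{-\Theta(B)}$, with upper and lower bounds. A second construction has size $T\,\mathrm{polylog}\,T$ and does not depend on the state space at all. We also show that no low-rank factorisation achieves a comparable size, and that without regularisation of the actions the size can be exponential in $T$.

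## 1 Introduction

A central aim of representation learning in reinforcement learning (RL) is to summarise a state once, and then read off its optimal value for tasks that arrive later.

Esterhuysen and Jonsson [1] achieve this compactly in linearly-solvable MDPs (LMDPs). Their terminal representation $M$ has one column per terminal state, and maps exponentiated terminal rewards $y$ to exponentiated optimal values $z=My$. This requires the agent to be able to realise every reweighting of its transition kernel, as it can under deterministic dynamics. A slippery floor is enough to break the assumption. The optimal value then alternates expectations and log-sum-exps to unbounded depth, and a table of this function of $T$ variables has exponentially many entries.

We ask whether a compact TR exists in general, and prove that it does. The representation has the following properties:

- **Compactness** - For fixed reward range and accuracy, the size of a row is linear in $T$ up to polylogarithmic factors.
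- **Arbitrary Dynamics** - No realisability, reversibility or mixing condition is needed.
- **No Horizon** - The size does not depend on episode length. This matters because a default random walk can need as many steps as there are states.
- **Zero-Shot Control** - The rows stored at the current state determine its value and a near-optimal action distribution, for every task in the range.

The main tool is the TR itself, taken with respect to randomly marked states. We bound the total squared change that actions cause in this object by the expected number of marks times the logarithm of the number of states. This quantity replaces the horizon. Three lower bounds then show which features of the result are necessary.

## 2 Background

**Regularised Markov decision process:** A terminating MDP has finite sets $\mathcal S$ and $\mathcal T$ of non-terminal and terminal states, of sizes $S$ and $T\ge3$. Their union $\mathcal S^+$ has size $S^+$. It also has finite action sets, a transition kernel $\mathcal P$, non-terminal rewards $\mathcal R(s,a)<0$, and terminal rewards. The default policy $\mu$ has full support and terminates with probability one. Hence so does every stationary policy with full support.

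At each step the agent pays $\lambda\,\mathrm{KL}(\pi(\cdot|s)\Vert\mu(\cdot|s))$. We measure rewards and errors in units of the temperature, so $\lambda=1$. Write $Pf(s,a)=\sum_{s'}\mathcal P(s'|s,a)f(s')$. The optimal value equals the terminal reward on $\mathcal T$, and is the unique such solution of

$$e^{v^*(s)}=\sum_a\mu(a|s)\,e^{\mathcal R(s,a)+Pv^*(s,a)} .$$

Value iteration converges to it from any starting point [20].

**Terminal representation:** Under deterministic dynamics this equation is linear in $z=e^{v^*}$, which gives $z=My$. Every LMDP is of this form once its actions are identified with next states.

**Tasks:** Fix an arbitrary base terminal reward $r_0$, with optimal value $v_0$ and optimal policy $\pi_0$. A *task* adds $r\in[0,B]^{\mathcal T}$ to $r_0$, where $B\ge1$. For a given task, let $w^\pi=v^\pi-v_0$ and $w^*=v^*-v_0$.

Let $\mathbb P^\pi_s$ be the law of an episode started at $s$, and let $\tau$ be its last state. We write $\mathbb E_a$ for the mean over $a\sim\pi_0(\cdot|s)$. Since $\log(\pi_0/\mu)=\mathcal R+Pv_0-v_0$, telescoping gives

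$$w^\pi(s)=\mathbb E^\pi_s\,r(\tau)-\mathrm{KL}(\mathbb P^\pi_s\Vert\mathbb P^{\pi_0}_s),\qquad e^{w^*(s)}=\mathbb E_a\,e^{Pw^*(s,a)}. \tag{1}$$

In particular $0\le w^*\le B$.

**Notation:** $P^\pi$ is the state kernel of $\pi$, and $G^\pi g(s)=\mathbb E_s^\pi\sum_t g(s_t)$, where sums over $t$ run over non-terminal steps. For $\pi_0$ we write $P^0$ and $G$. The effect of an action on $f$ is

$$\nabla f(s,a)=Pf(s,a)-P^0f(s).$$

Logits $\theta(s,a)$ define the policy $\pi_\theta\propto\pi_0e^\theta$. The optimal policy $\pi^*$ has logits $\nabla w^*$. Throughout, $L=\log S^+$ and $\epsilon\in(0,1]$. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants.

## 3 Related work

The TR [1] descends from the successor representation [4] and the default representation [5, 6]. Its zero-shot property is a form of Todorov's compositionality [2, 3], which has been used for deterministic entropy-regularised RL [7] and for hierarchies of LMDPs [8].

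Under general dynamics, known composition rules give bounds [9], or need corrections learned for the mixture at hand [10]. Successor features [11] give guarantees that degrade with the distance to the nearest solved task. Hierarchical methods solve a subproblem on a set of exit rewards [12, 13], and a cover of all exit rewards is exponential in $T$. Exact forward-backward representations need dimension at least the number of state-action pairs [14]. Sparse sampling [15] and SmoothCruiser [16] plan independently of $S$, but at a cost that grows with the horizon. We know of no earlier per-state representation for general dynamics that is polynomial in $T$, free of the horizon and subpolynomial in $S$.

Our proofs draw on several established ideas. These are policy iteration as Newton's method [18] and its local quadratic convergence under regularisation [19], martingale inequalities in uniformly convex spaces [21–23], Maurey's sampling argument [24], and changes of measure for BMO martingales [25].

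Liu [17] bounds a moment of the likelihood ratio between the optimal and reference policies, and shows on chains that reference coverage obeys a power law. Lemma A.4(a) is a version of that bound, and the same effect drives Theorem 5.1.

Theorem 5.2 follows the pattern of Barvinok's interpolation method [26]. Its power series resembles those for quadratic backward equations [27], and its continuation argument is familiar from the theory of operator means [28].

## 4 Terminal representation for stochastic MDPs

A row of the original TR is a formula of size $O(T)$ in the terminal rewards. We take this as the definition. A *formula* is a tree whose leaves are constants or coordinates of $r$, and whose gates are $+,\times,\div,\exp,\log,\min,\max$. Its size is its number of nodes, which is also the cost of evaluating it.

An **$\epsilon$-TR of size $N$** consists of formulas $\widehat w_s$ and $\widehat\theta_{s,a}$, called *rows*, each of size at most $N$. We require that for every task $r\in[0,B]^{\mathcal T}$ and every $s\in\mathcal S$,

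$$|\widehat w_s(r)-w^*(s)|\le\epsilon\qquad\text{and}\qquad w^{\pi_{\widehat\theta(r)}}(s)\ge w^*(s)-\epsilon .$$

Each row is stored together with the single number $v_0(s)$ or $\pi_0(a|s)$.

**Marked states:** Esterhuysen and Jonsson observe that the states indexing a TR need not end the episode. We use a randomised version of this idea. Let $c:\mathcal S^+\to[0,1]$ equal $1$ on $\mathcal T$. Follow $\pi_0$, and mark each visit to $s$ independently with probability $c(s)$. The law $M_c(s)\in\mathbb R^{S^+}$ of the first marked state solves

$$M_c(s)=c(s)\,\mathbf e_s+(1-c(s))\,P^0M_c(s).$$

Here $\mathbf e_s$ is the one-hot vector of $s$.

**Theorem 4.1.** *Let $D=\nabla M_c$ and $K\ge1+\Vert Gc\Vert_\infty$. Then for every $s$,*

$$\mathbb E^{\pi_0}_s\sum_t\Vert D(s_t,a_t)\Vert_1^2\le8LK,\qquad \mathbb E^{\pi_0}_s\Big\Vert\sum_tD(s_t,a_t)\Big\Vert_1\le3LK .$$

*Proof:* See Appendix A.2. ∎

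So the total influence of the actions on $M_c$ is bounded, however long the episode is. It can therefore be estimated from a few sampled time steps.

**Building the representation:** We simulate soft policy iteration for all tasks at once. Each round has three steps:

1. Mark each state with probability proportional to $\mathbb E_a\Vert D(s,a)\Vert_1^2$, capped at one, where $D$ comes from the previous round.
2. Estimate the current policy's value $F$ by importance sampling from $\pi_0$, retaining a few time steps of each episode.
3. Take $\nabla M_cF$ as the logits of the next policy.

None of the marks or samples depends on the task, so the output is a small random formula in $r$. The number of rounds does not depend on the horizon. An average of about $T$ independent copies is accurate for all tasks simultaneously.

**Theorem 4.2.** *Let $J=B+\log\log(3/\epsilon)$. Every terminating MDP has an $\epsilon$-TR of size at most*

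$$N=T\,\epsilon^{-CB}\,\big(e^B\log S^+\big)^{CBJ^2}.$$

*Each value row can be stored in $O(N\log N)$ bits.*

*Proof:* See Appendix A.3. ∎

The proof is constructive. It computes $O(J)$ matrices $M_c$ and samples episodes from $\pi_0$. No task other than the base task is ever solved. With an extra factor logarithmic in the number of rows, all rows are correct at once with high probability.

## 5 Structure of the representation

We now examine how far the size and form of this representation can be improved.

**Dimensionality:** Sampling arguments usually cost $\epsilon^{-2}$. Here the exponent has to grow with the reward range, for any encoder and decoder.

**Theorem 5.1.** *There is an absolute constant $B_0$ with the following property. Let $B\ge B_0$, $\epsilon\le1/64$ and $T\ge8B\log(1/\epsilon)$. Consider any encoding of MDPs from which a fixed decoder recovers $w^*$ at a start state to within $\epsilon$ for all tasks. It uses at least $T\epsilon^{-B/500}$ bits on some MDP with $S\le T\epsilon^{-B}$.*

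*Proof:* See Appendix A.4. ∎

Fix $B\ge B_0$, and consider MDPs with quasi-polynomially many states in $T/\epsilon$. The last factor in Theorem 4.2 is then $(T/\epsilon)^{o(1)}$. In the range of Theorem 5.1, the optimal number of bits per value row is therefore

$$T^{1+o(1)}\,\epsilon^{-\Theta(B)} .$$

**Large state spaces:** The rows of the original TR do not grow with $S$ at all. This can also be achieved in general, at a higher price in $B$ and $\epsilon$.

**Theorem 5.2.** *Every terminating MDP has an $\epsilon$-TR of size at most $T(2\log T)^{Ck}$, where $k=O\big(e^{B/2}(B+\log(1/\epsilon))\big)$. Its rows are sparse polynomials of degree at most $k$ in the variables $x_\tau=(e^{r(\tau)}-1)/(e^B-1)$.*

*Proof:* See Appendix A.5. ∎

**Factorisation:** The original TR computes a value by applying a logarithm to an inner product of state features and task features. Our rows instead use different task features at different states. This is necessary.

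**Theorem 5.3.** *Let $1\le n\le m=\lfloor T/2\rfloor$ and $\epsilon<\tanh^n(B/2n)$. There is an MDP with $S=\binom mn$ for which the following holds. Suppose that $\psi(s),\phi(r)\in\mathbb R^d$, that $g$ is non-decreasing, and that $g(\langle\psi(s),\phi(r)\rangle)$ is within $\epsilon$ of $w^*(s)$ for all states and tasks. Then $d+1\ge\binom mn^{1/2}$.*

*Proof:* See Appendix A.6. ∎

Thus any given power of $T$ is needed at some fixed accuracy, even when the features and the link $g$ are tailored to the MDP. On the same MDPs, Theorem 4.2 gives size $T\,\mathrm{polylog}\,T$.

**Hierarchy:** A subproblem with $T$ exits is summarised by the value rows of its entry states. Adding a constant to all exit values only shifts the result. The summary is therefore valid whenever the exit values differ from a base profile by a vector of span at most $B$. In this regime it replaces the exponentially large covers of [12, 13].

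**Limitations:** The results are asymptotic, and we make no claim of practical efficiency. The construction uses the model and needs a bounded reward range. At fixed accuracy, Theorem 4.2 has a factor $e^{O(B^4)}$, while the lower bound is $e^{\Omega(B)}$. Theorem 5.2 is doubly exponential in $B$. We do not know whether independence of $S$ can be combined with a factor $e^{\mathrm{poly}(B)}$.

## 6 Additional properties: alternative penalties and reward formulations

**Penalty:** LMDPs are often written with the penalty $\mathrm{KL}(P^\pi(\cdot|s)\Vert P^\mu(\cdot|s))$ on next-state distributions. Under deterministic dynamics this gives the same optimal values as the penalty on actions. Without realisability, the choice decides whether a compact TR exists.

**Theorem 6.1.** *Suppose the penalty is placed on next-state distributions, or removed. Then recovering the optimal value to within $1/2$ for all terminal rewards in $[0,12]^{\mathcal T}$ can require $e^{\lfloor T/2\rfloor/8}$ bits, even when $S=1$.*

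*Proof:* See Appendix A.7. ∎

**Reward:** Because our transitions may be random, terminal rewards can also express running rewards. Consider a $\gamma$-discounted MDP with features $\phi(s,a)\in\mathbb R^d$ satisfying $\Vert\phi(s,a)\Vert_1\le1$. Let each task $u\in[-1,1]^d$ add the reward $(1-\gamma)\langle\phi(s,a),u\rangle$.

Stop the episode with probability $1-\gamma$ at each step. On stopping, enter the terminal state $(i,\operatorname{sign}\phi_i)$ with probability $|\phi_i(s,a)|$, and a null terminal state otherwise. Give $(i,\pm)$ the reward $\pm u_i$ and the null state zero. This preserves the value of every policy.

Theorems 4.2 and 5.2 therefore apply with $T=2d+1$ and $B=\max(1,2/\lambda)$. At fixed temperature and accuracy, zero-shot control for $d$ reward features needs rows of size $d\,\mathrm{polylog}\,d$, uniformly in $\gamma$.

## 7 Conclusion

The compactness of the terminal representation does not depend on linear solvability. At any fixed reward range and accuracy, KL regularisation of the actions gives rows of near-linear size under arbitrary dynamics and at any horizon. Noise does force two changes: the rows can no longer share a small set of task features, and their size grows as $\epsilon^{-\Theta(B)}$. The sharp dependence on $B$ remains open, as does learning these rows from experience.

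## A Theory

### A.1 Preliminaries

All policies below are stationary and have full support, so episode lengths have geometric tails. We measure logits in the norm

$$\Vert\theta\Vert_{\mathcal E}=\max\Big\{\Vert\theta\Vert_\infty,\ \big\Vert G\,\mathbb E_a|\theta|^2\big\Vert_\infty^{1/2}\Big\}.$$

We use four standard facts, with $1<p\le2$.

- **(F1)** *Khas'minskii's lemma.* If $g\ge0$ and $\Vert G^\pi g\Vert_\infty\le\gamma$, then $X=\sum_tg(s_t)$ satisfies $\mathbb E^\pi_sX^n\le n!\,\gamma^n$. Hence $\mathbb E_s^\pi e^{X/(2\gamma)}\le2$. This follows by ordering the $n$ time indices and applying the Markov property.
- **(F2)** *Donsker–Varadhan.* $\mathbb E_{\mathbb Q}X\le\mathrm{KL}(\mathbb Q\Vert\mathbb Q')+\log\mathbb E_{\mathbb Q'}e^X$.
- **(F3)** *Uniform convexity* [21]. The function $\frac12\Vert\cdot\Vert_p^2$ is $(p-1)$-strongly convex for $\Vert\cdot\Vert_p$. Hence $(p-1)\,\mathbb E\Vert X-\mathbb EX\Vert_p^2\le\mathbb E\Vert X\Vert_p^2-\Vert\mathbb EX\Vert_p^2$.
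- **(F4)** *Burkholder's inequality* [22]. Multiplying the increments of a real martingale by predictable numbers in $[-1,1]$ increases its $L^p$ norm by a factor of at most $1/(p-1)$.

**Lemma A.1.** *Let $f$ be vector-valued on $\mathcal S^+$ with $\Vert f\Vert_p\le m$. Let $g\ge0$ satisfy $\Vert f\Vert_p\le\Vert P^0f\Vert_p+g$ on $\mathcal S$. Then*

$$(p-1)\,G\,\mathbb E_a\Vert\nabla f\Vert_p^2\le m^2+2m\Vert Gg\Vert_\infty .$$

*Proof:* By (F3) and Jensen's inequality,

$$(p-1)\mathbb E_a\Vert\nabla f\Vert_p^2\le P^0\Vert f\Vert_p^2-\Vert P^0f\Vert_p^2\le P^0\Vert f\Vert_p^2-\Vert f\Vert_p^2+2mg.$$

Sum along an episode. ∎

For scalar $f$ we use this lemma with $p=2$.

**Lemma A.2.** *Let $X:[0,1]^T\to[-1,1]$ be a random function that is $\Gamma$-Lipschitz for the sup norm. Let $\Gamma\ge1$ and $\eta\in(0,1]$. With probability at least $1/2$, the mean of $n=\lceil8T\eta^{-2}\log(12\Gamma/\eta)\rceil$ independent copies of $X$ is within $\eta$ of $\mathbb EX$ everywhere.*

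*Proof:* Take a grid of at most $(3\Gamma/\eta)^T$ points that is $\eta/(4\Gamma)$-dense. By Hoeffding's inequality, the error at a grid point exceeds $\eta/2$ with probability at most $2e^{-n\eta^2/8}$. Apply a union bound, and note that the error is $2\Gamma$-Lipschitz. ∎

With $jn$ copies, the same argument gives failure probability at most $2^{-j}$.

### A.2 Proof of Theorem 4.1

Let $p=1+1/L$, so that $\Vert x\Vert_1\le e\Vert x\Vert_p$ on $\mathbb R^{S^+}$. Cut the episode into segments at the marked visits after time zero. The expected number of segments is at most $K$.

Condition on the history up to the start of a segment, and let $X$ be the one-hot vector of the state where it ends. Reveal alternately an action, and the next state together with its mark. The conditional expectations of $X$ form a martingale. It equals $P^0M_c(s_t)$ just before $a_t$ is revealed and $PM_c(s_t,a_t)$ just after. Its increments at the action steps are therefore $D(s_t,a_t)$.

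We have $\Vert X\Vert_p=1$. Summing (F3) over the segment gives $\mathbb E\sum\Vert D\Vert_p^2\le L$. Applying (F4) in each coordinate gives $\mathbb E\Vert\sum D\Vert_p^p\le L^p$. Each segment thus contributes at most $e^2L$ to the first quantity in the theorem, and at most $eL$ to the second. ∎

### A.3 Proof of Theorem 4.2

The task $r$ is fixed in the next two lemmas. The first shows that approximate policy iteration converges at a rate free of the horizon.

**Lemma A.3.** *Suppose $\Vert w^*-w^\pi\Vert_\infty\le\Delta\le B$ and $\Vert\theta-\nabla w^\pi\Vert_{\mathcal E}\le\delta\le e^{-B}/2$. Then*

$$\Vert w^*-w^{\pi_\theta}\Vert_\infty\le\Delta-1+e^{-\Delta}+e^{4B}\delta .$$

*Proof:* Let $f=w^\pi$, so that $|f|\le B$. Let $\pi^+=\pi_{\nabla f}$ and $b=\log\mathbb E_ae^{Pf}-f$. Since $f=P^\pi f-\mathrm{KL}(\pi\Vert\pi_0)$, (F2) gives $b\ge0$. Every policy $\pi'$ satisfies

$$P^{\pi'}f-\mathrm{KL}(\pi'\Vert\pi_0)=f+b-\mathrm{KL}(\pi'\Vert\pi^+).$$

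Summing along an episode gives

$$w^{\pi'}(s)-f(s)=G^{\pi'}b(s)-\mathrm{KL}(\mathbb P_s^{\pi'}\Vert\mathbb P_s^{\pi^+}). \tag{2}$$

*Exact step.* Let $d=w^*-f$, which lies in $[0,\Delta]$ and vanishes on $\mathcal T$. By (1) and Jensen's inequality, $e^d\le e^bP^{\pi^+}e^d$. Hence $P^{\pi^+}e^d\ge e^d-e^\Delta b$, and summing gives $G^{\pi^+}b\ge e^{-\Delta}(e^d-1)$. The function $x-e^{-\Delta}(e^x-1)$ increases on $[0,\Delta]$, so

$$0\le w^*-w^{\pi^+}=d-G^{\pi^+}b\le\Delta-1+e^{-\Delta}. \tag{3}$$

*Perturbation.* Let $\pi'=\pi_\theta$ and $E=\theta-\nabla f$, so that $\pi'\propto\pi^+e^E$. Let $\mathrm{Var}_u$ denote variance under the distribution proportional to $\pi^+e^{uE}$. Since $\pi^+\le e^{2B}\pi_0$, at each state we have

$$\mathrm{KL}(\pi'\Vert\pi^+)=\int_0^1u\,\mathrm{Var}_u(E)\,du\le\tfrac12e^{2\delta}e^{2B}\,\mathbb E_aE^2\le e^{2B}\,\mathbb E_aE^2 .$$

Let $R=\mathrm{KL}(\mathbb P_s^{\pi'}\Vert\mathbb P_s^{\pi^+})$, which is finite. By (1) and (2), $\mathrm{KL}(\mathbb P_s^{\pi'}\Vert\mathbb P_s^{\pi_0})\le2B+R$. Apply (F1) to $\mathbb E_aE^2$ under $\pi_0$, and change measure by (F2). This gives

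$$R\le2e^{2B}\delta^2(2B+R+\log2),\qquad\text{hence}\qquad R\le12Be^{2B}\delta^2 .$$

Now let $X=\sum_tb(s_t)$. By (3), $G^{\pi^+}b\le B$, so (F1) gives $\mathbb E_s^{\pi^+}X^2\le2B^2$. For $u>0$, (F2) applied to $-uX$ yields

$$-u\,\mathbb E_s^{\pi'}X\le R-u\,\mathbb E_s^{\pi^+}X+u^2B^2 .$$

Optimising over $u$ gives $G^{\pi'}b(s)\ge G^{\pi^+}b(s)-2B\sqrt R$. By (2),

$$w^{\pi^+}(s)-w^{\pi'}(s)\le R+2B\sqrt R\le13B^{3/2}e^B\delta\le e^{4B}\delta .$$

Combine this with (3). ∎

Taking $\pi=\pi^*$ and $\Delta=0$ shows that rows form an $\epsilon$-TR provided that, for every task,

$$\Vert\widehat w-w^*\Vert_\infty\le e^{-4B}\epsilon\qquad\text{and}\qquad\Vert\widehat\theta-\nabla w^*\Vert_{\mathcal E}\le e^{-4B}\epsilon. \tag{4}$$

Call $\pi$ *regular* if $w^\pi\ge-B$ and $\pi=\pi_{\nabla u}$ for some $u$ with $|u|\le B$. The optimal policy is regular. Part (c) of the next lemma says that values at marked states determine the logits, provided the marks are frequent wherever $\pi$ departs from $\pi_0$.

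**Lemma A.4.** *Let $\pi$ be regular. Put $f=w^\pi$, $g=f-P^0f$, $\chi=\mathbb E_a(\pi/\pi_0-1)^2$ and $\ell=\sum_t\log(\pi/\pi_0)(a_t|s_t)$. Then:*

*(a) $\mathbb E^\pi_se^{\ell/(16B)}\le2$.*

*(b) $\Vert\nabla f\Vert_{\mathcal E}$ and $\Vert G|g|\Vert_\infty$ are at most $e^{O(B)}$.*

*(c) If $\Lambda\ge1$ and $c\ge\min(1,\Lambda\chi)$, then $\Vert\nabla f-\nabla M_cf\Vert_{\mathcal E}\le e^{O(B)}\Lambda^{-1/4}$.*

*Proof:* Let $\xi=\log(\pi/\pi_0)$, so that $|\xi|\le2B$. Let $\kappa=\mathbb E_{a\sim\pi}\xi$ and $q=G^\pi\kappa$. By (1), $0\le q\le2B$. Averaging the inequality $e^{-\xi}-1+\xi\ge\xi^2/(2+|\xi|)$ over $\pi$ gives $\mathbb E_{a\sim\pi}\xi^2\le4B\kappa$. It follows that $\kappa\le\chi\le e^{O(B)}\kappa$.

(a) Let $\alpha=1/(8B)$. Then $\mathbb E_{a\sim\pi}e^{\alpha\xi}\le1+\alpha\kappa+4B\alpha^2\kappa\le e^{2\alpha\kappa}$. With $X=\sum_t\kappa(s_t)$, the resulting supermartingale gives $\mathbb E^\pi_se^{\alpha\ell-2\alpha X}\le1$. By (F1), $\mathbb E^\pi_se^{2\alpha X}\le2$. Now apply Cauchy–Schwarz.

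(b) By (F2), $\log P^0e^{-2q}\ge-2P^\pi q-\kappa=-2q+\kappa$. Hence $P^0e^{-2q}-e^{-2q}\ge e^{-4B}\kappa$. Summing gives $G\kappa\le e^{4B}$, and so $U:=\Vert G\chi\Vert_\infty\le e^{O(B)}$. Since $g=\mathbb E_a[(\pi/\pi_0-1)\nabla f]-\kappa$,

$$|g|\le\sqrt{\chi\,\mathbb E_a(\nabla f)^2}+\chi. \tag{5}$$

Let $V=\Vert G\,\mathbb E_a(\nabla f)^2\Vert_\infty$. Then $\Vert G|g|\Vert_\infty\le\sqrt{UV}+U$. Lemma A.1 gives $V\le B^2+2B(\sqrt{UV}+U)$, so $V\le e^{O(B)}$. Both claims follow.

(c) The function $u=f-M_cf$ vanishes on $\mathcal T$ and satisfies $u=(1-c)(g+P^0u)$ on $\mathcal S$. It is therefore the expected sum of $g$ over the visits before the first mark. At such visits $c<1$, so $\chi\le c/\Lambda$. The expected sum of $c$ over them is at most $1$. By (5) and Cauchy–Schwarz,

$$\Vert u\Vert_\infty\le\Lambda^{-1/2}\sqrt V+\Lambda^{-1}.$$

Since $|u|\le|P^0u|+|g|$, Lemma A.1 and part (b) finish the proof. ∎

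The last lemma evaluates a policy using samples that do not depend on the task.

**Lemma A.5.** *Let $c,D,K$ be as in Theorem 4.1, let $\eta,\nu\in(0,1/2]$, and put $Q=(BLK/\eta)^{CB}$. For each $s\in\mathcal S$ there is a random formula in the variables $F\in[-B,B]^{\mathcal S^+}$ and $r\in[0,B]^{\mathcal T}$ with the following properties.*

*(a) It has size at most $Q\log(2/\nu)$ and takes values in $[-B,B]$.*

*(b) Its numerical parameters are at most $Q$. It is $Q$-Lipschitz, for the sup norm, in its variables and parameters.*

*(c) For each fixed $(F,r)$ such that $\pi=\pi_{DF}$ is regular, it is within $\eta$ of $w^\pi(s)$ with probability at least $1-\nu$.*

*Proof:* By (1), $w^\pi(s)=\mathbb E_s^{\pi_0}[e^\ell(r(\tau)-\ell)]$. We approximate this expression in four steps, each with error at most $\eta/4$.

*Truncate the weights.* Let $m=32B\log(512B/\eta)$ and $\Phi(\ell,y)=e^{\min(\ell,m)}(y-\min(\ell,m))$. By Lemma A.4(a), replacing the integrand by $\Phi(\ell,r(\tau))$ changes its mean by at most

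$$2\,\mathbb E_s^\pi[(B+\ell)\mathbb 1_{\ell>m}]\le128B\,e^{-m/(32B)}=\eta/4 .$$

On $\mathbb R\times[0,B]$, the function $\Phi$ is bounded by $W$ and $W$-Lipschitz, where $W=(B/\eta)^{O(B)}$.

*Discard atypical episodes.* Let $\omega(s,a)=\Vert D(s,a)\Vert_1\le2$ and $h=\mathbb E_a\omega^2$. For an episode, let $Y=\sum_tD(s_t,a_t)$ and $H=\sum_th(s_t)$. By Theorem 4.1, $\Vert Y\Vert_1+H$ has mean at most $11LK$. Replace $\Phi$ by zero when this sum exceeds $U=44LKW/\eta$. By Markov's inequality, the mean changes by at most $\eta/4$.

*Subsample the episode.* For a signed vector $Y$, let $\mathsf E_YF=\langle Y,F\rangle/\Vert Y\Vert_1$. This is the mean of $\operatorname{sign}(Y(s'))F(s')$ when $s'$ is drawn in proportion to $|Y(s')|$. Let $\varphi(x)=e^x-1-x$. We have $\ell=\langle Y,F\rangle-\sum_t\log\mathbb E_ae^{DF(s_t,a)}$ and $\mathbb E_aD=0$. Therefore

$$\ell=\Vert Y\Vert_1\,\mathsf E_YF-H\,\mathsf E_t\left[\frac1{h(s_t)}\log\left(1+h(s_t)\,\mathsf E_{a}\left[\frac{\varphi\big(\omega\,\mathsf E_{D(s_t,a)}F\big)}{\omega^2}\right]\right)\right].$$

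Here $\omega=\omega(s_t,a)$. The mean $\mathsf E_t$ draws $t$ in proportion to $h(s_t)$, and $\mathsf E_a$ draws $a$ in proportion to $\pi_0(a|s_t)\omega^2$. Terms of weight zero are omitted. None of these distributions depends on $F$ or $r$.

The maps $(\omega,x)\mapsto\varphi(\omega x)/\omega^2$ and $(h,x)\mapsto\log(1+hx)/h$ extend smoothly to $\omega=0$ and $h=0$. On the ranges that occur here, they are non-negative, bounded by $e^{O(B)}$, and $e^{O(B)}$-Lipschitz.

Replace each $\mathsf E$ by a mean of $n$ independent samples. Working outwards, the estimate $\widehat\ell$ satisfies $\mathbb E|\widehat\ell-\ell|\le Ue^{O(B)}/\sqrt n$ on each retained episode. Taking $n=e^{O(B)}(UW/\eta)^2$ changes the mean of $\Phi$ by at most $\eta/4$. The resulting formula has size $O(n^3)$, whatever the length of the episode.

*Average.* Take the mean over $O(W^2\eta^{-2}\log(2/\nu))$ independent episodes, and clip it to $[-B,B]$. Hoeffding's inequality gives (c). The bounds above give (a) and (b), the parameters being $m$, $\Vert Y\Vert_1$, $H$, $h$ and $\omega$. ∎

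**The schedule.** Let $\Delta_0=B$. Set $\Delta_{n+1}=\Delta_n-\frac12$ if $\Delta_n>1$, and $\Delta_{n+1}=\frac34\Delta_n^2$ otherwise. Let $\delta_n=e^{-4B}\min(1,\Delta_n)^2/8$. Then

$$\Delta_n-1+e^{-\Delta_n}+e^{4B}\delta_n\le\Delta_{n+1}. \tag{6}$$

Let $I$ be the first index with $\Delta_I\le\epsilon^2e^{-C_1B}$, where $C_1$ is a large constant. Then $I=O(J)$ and $\log(1/\Delta_I)=O(B+\log(1/\epsilon))$.

**The marks.** Let $c_0=0$ on $\mathcal S$ and $K_0=1$. For a large constant $C_2$, define

$$D_n=\nabla M_{c_n},\qquad h_n=\mathbb E_a\Vert D_n\Vert_1^2,\qquad\Lambda_n=e^{C_2B}\delta_n^{-4},$$

$$c_{n+1}=\min(1,\Lambda_nh_n),\qquad K_{n+1}=9L\Lambda_nK_n,\qquad\eta_n=\frac{\delta_n}{6\sqrt{LK_{n+1}}}.$$

By Theorem 4.1 and induction, $K_n\ge1+\Vert Gc_n\Vert_\infty$ and

$$\big\Vert\,\Vert D_n\Vert_1\big\Vert_{\mathcal E}\le3\sqrt{LK_n}. \tag{7}$$

**The iteration.** Let $F_0=0$ and $\nu=\eta_I/(S(I+1))$. For $n=0,\dots,I$ and each $s\in\mathcal S$, independently draw the formula of Lemma A.5 with parameters $c_n,K_n,\eta_n,\nu$. Let $F_{n+1}(s)$ be its value at $(F_n,r)$, and let $F_{n+1}=r$ on $\mathcal T$. Put $\pi_n=\pi_{D_nF_n}$, which is the base policy when $n=0$.

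Fix $r$ and condition on the rounds before $n$. Suppose $\Vert w^*-w^{\pi_n}\Vert_\infty\le\Delta_n$, which holds for $n=0$. Then $\pi_n$ is regular, because $D_nF_n=\nabla(M_{c_n}F_n)$. Its logits $\theta$ satisfy $\mathbb E_ae^\theta\ge1$ and $|\theta|\le B\Vert D_n\Vert_1\le2B$. Hence

$$\chi\le\mathbb E_a(e^\theta-1)^2\le e^{4B}B^2h_n .$$

If $C_2$ is large enough, Lemma A.4(c) therefore gives $\Vert D_{n+1}w^{\pi_n}-\nabla w^{\pi_n}\Vert_{\mathcal E}\le\delta_n/2$.

By Lemma A.5, $\Vert F_{n+1}-w^{\pi_n}\Vert_\infty\le\eta_n$ with probability at least $1-S\nu$. In that case (7) gives

$$\Vert D_{n+1}F_{n+1}-\nabla w^{\pi_n}\Vert_{\mathcal E}\le\delta_n. \tag{8}$$

Lemma A.3 and (6) now give $\Vert w^*-w^{\pi_{n+1}}\Vert_\infty\le\Delta_{n+1}$. So all rounds succeed with probability at least $1-\eta_I$.

**All tasks at once.** Write $F=F_{I+1}$ and $D=D_{I+1}$. On success, apply Lemma A.1 to $w^{\pi_I}-w^*$, using Lemma A.4(b) for both policies. This gives $\Vert\nabla w^{\pi_I}-\nabla w^*\Vert_{\mathcal E}\le e^{O(B)}\sqrt{\Delta_I}$. Together with (8), it follows that

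$$\Vert F-w^*\Vert_\infty+\Vert DF-\nabla w^*\Vert_{\mathcal E}\le e^{O(B)}\sqrt{\Delta_I}. \tag{9}$$

On failure, the left side is at most $3B\sqrt{LK_{I+1}}+e^{O(B)}$. Failure thus contributes at most $e^{O(B)}\delta_I$ to its mean. By convexity, (9) holds for every task with $F$ replaced by its expectation $\bar F$ over the random construction.

Let $\widehat w_s$ be a mean of independent copies of $F(s)$. Let $\widehat\theta_{s,a}$ be $\Vert D(s,a)\Vert_1$ times a mean of independent copies of $\operatorname{sign}(D(s,a;s'))F(s')$, where $s'$ is drawn in proportion to $|D(s,a;s')|$.

Let $Q_n$ be the value of $Q$ in round $n$. Then $F$ is $\Gamma$-Lipschitz in $r$ with $\Gamma=\prod_nQ_n$. By Lemma A.2, each row has a choice of $O(TB^2\eta_I^{-2}\log(B\Gamma/\eta_I))$ copies such that, for all tasks,

$$|\widehat w_s-\bar F(s)|\le\eta_I,\qquad|\widehat\theta_{s,a}-D\bar F(s,a)|\le\eta_I\Vert D(s,a)\Vert_1 .$$

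By (7), the second error has $\mathcal E$-norm at most $\delta_I$. For $C_1$ large enough, (4) follows.

**Size.** Unrolled into a tree, $F(s)$ has size at most $\prod_n(Q_n\log(2/\nu))$. Let $\beta_n=\log(1/\min(1,\Delta_n))$. These numbers at least double in each round, so $\sum_{i\le n}\beta_i\le2\beta_n$. Therefore

$$\log K_{n+1}+\log(1/\eta_n)=O\big(J(B+\log L)+\beta_n\big),$$

$$\sum_{n\le I}\log Q_n=O\big(BJ^2(B+\log L)+B\log(1/\epsilon)\big).$$

Also $\log(2/\nu)\le Le^{O(J)}$, so these factors contribute $(Le^J)^{O(J)}$ in total. Multiplying by the number of copies gives the stated size $N$. By Lemma A.5(b), rounding the parameters of a value row to $O(\log N)$ bits changes its output by less than $\epsilon/2$. The first bound in (4) leaves room for this. ∎

### A.4 Proof of Theorem 5.1

We use two greedy (Gilbert–Varshamov) code constructions. There are at least $e^{m/8}$ words in $\{\pm1\}^m$ at pairwise distance at least $m/4$. Over an alphabet of size $q$, there are at least $(\sqrt q/2)^n$ words of length $n$ at pairwise distance at least $n/2$.

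Let $m=\lceil B\rceil$, and let $\mathcal C\subset\{\pm1\}^m$ be a code of the first kind with $q=\lceil e^{B/16}\rceil$ words. Let $n\ge1$ be the largest integer with $4^{-n}>8\epsilon$. Then $\frac15\log(1/\epsilon)\le n\le\log(1/\epsilon)$. Let $\mathcal W\subset\mathcal C^n$ be a code of the second kind. A *table* is a function $\mathcal C^n\to\{0,1\}$ that vanishes outside $\mathcal W$.

**A room.** Its non-terminal states are the sequences $(a_1,\dots,a_{i-1})\in\mathcal C^{i-1}$ for $i\le n$. Its terminal states are $\tau_0$, $\tau_1$ and $(i,j,\pm1)$ for $i\le n$ and $j\le m$. The actions are the words of $\mathcal C$.

With probability $1/2$, action $a_i$ leads to $(i,j,a_{i,j})$ for a uniformly random $j$. Otherwise it extends the sequence. A sequence of length $n$ is identified with $\tau_0$ or $\tau_1$, according to its entry in the table.

Take $\mu$ uniform, $\mathcal R=-1$ and $r_0=0$. Actions do not affect the episode length, so $\pi_0=\mu$.

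**Reading one entry.** Fix $\bar a\in\mathcal W$. Give reward $B$ to the states $(i,j,\bar a_{i,j})$ and zero to the others. The optimal value of this task does not depend on the table. Its optimal policy chooses independently at each level. It picks $a_i\ne\bar a_i$ with probability at most $qe^{-B/8}$, which is at most $1/400$ for $B\ge B_0$.

Let $p$ be the probability that this policy reaches $\tau_1$. If the entry at $\bar a$ is $1$, then $p\ge2^{-n}(0.99)^n$. If it is $0$, reaching $\tau_1$ takes at least $n/2$ wrong choices, so $p\le2^{-n}10^{-n}$.

Now raise the reward of $\tau_1$ to $1$. Apply (1) with the previous task as the base, together with (F2). The optimal value rises by at least $p$ and at most $\log(1+(e-1)p)\le2p$. So the value with entry $1$ exceeds the value with entry $0$ by at least

$$2^{-n}\big(0.99^n-2\cdot10^{-n}\big)\ge4^{-n},$$

whatever the other entries are.

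**Many rooms.** Use $k=\lfloor T/(2nm+2)\rfloor\ge T/(16nB)$ disjoint rooms. The start state has a single action, which enters a uniformly random room. For $B\ge B_0$ we have $S\le Tq^n\le T\epsilon^{-B}$. Choose the $k$-tuple of tables from a code of the second kind, over the alphabet of all $2^{|\mathcal W|}$ tables.

Two such MDPs differ in at least $k/2$ rooms. Hence one of them has a $1$ where the other has a $0$ in at least $k/4$ rooms. Read one such entry in each of these rooms, and give zero reward elsewhere. The values at the start state then differ by at least $4^{-n}/4>2\epsilon$.

All these MDPs therefore need distinct encodings. For $B_0$ large enough, $|\mathcal W|\ge e^{Bn/64}$, and the number of bits is at least

$$k\,(|\mathcal W|/2-1)\ge Te^{Bn/100}\ge T\epsilon^{-B/500}.\qquad∎$$

### A.5 Proof of Theorem 5.2

In this proof only, $L=\log T$ and $p=1+1/L$. Fix $x\in[0,1]^{\mathcal T}$. For $\zeta\ge0$, let $w_\zeta$ solve the Bellman equation in (1) with terminal values $\log(1+\zeta x_\tau)$. The task corresponds to $\zeta=e^B-1$.

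**Continuation.** Let $\zeta\in\mathbb C\setminus(-\infty,-1]$. On the segment $[1,1+\zeta]$, let $\rho e^{i\vartheta}$ be the point nearest the origin, and let $\bar\rho$ be the largest modulus. The segment lies in the convex set

$$\Omega=\{z:\ \mathrm{Re}(e^{-i\vartheta}z)\ge\rho,\ |z|\le\bar\rho\}.$$

Since $1\in\Omega$, we may take $|\vartheta|<\pi/2$, and $\Omega$ avoids the negative real axis. Its principal logarithm is also convex:

$$\log\Omega=\{\alpha+i\beta:\ |\beta-\vartheta|<\pi/2,\ \ \log\rho-\log\cos(\beta-\vartheta)\le\alpha\le\log\bar\rho\}.$$

Value iteration for (1), started at zero, therefore stays in $\log\Omega$. Its iterates are holomorphic in $\zeta$, locally uniformly bounded, and convergent for $\zeta>0$. By Vitali's theorem, they converge to a holomorphic extension of $w_\zeta$ that still satisfies the Bellman equation.

Put $z=e^{w_\zeta}$. By Jensen's inequality, $\mathbb E_a|e^{Pw_\zeta}-z|^2\le P^0|z|^2-|z|^2$. The logarithm is $1/\rho$-Lipschitz on $\Omega$. Summing along an episode gives

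$$G\,\mathbb E_a|\nabla w_\zeta|^2\le G\,\mathbb E_a|Pw_\zeta-w_\zeta|^2\le(\bar\rho/\rho)^2. \tag{10}$$

**Coefficients.** Expand $w_\zeta=\sum_{j\ge1}W_j\zeta^j$ near zero, and let $A_j=PW_j-W_j$. On $\mathcal T$ we have $W_j(\tau)=(-1)^{j-1}x_\tau^j/j$. On $\mathcal S$, the identity $\mathbb E_ae^{Pw_\zeta-w_\zeta}=1$ gives

$$W_j=P^0W_j+g_j,\qquad g_j=\sum_{n=2}^j\frac1{n!}\sum_{j_1+\dots+j_n=j}\mathbb E_a[A_{j_1}\cdots A_{j_n}].$$

By induction, $W_j(s)$ is a homogeneous polynomial of degree $j$ in $x$.

For such a polynomial $f$, let $\Vert f\Vert$ be the $\ell_p$ norm of its symmetric coefficient tensor. Symmetrisation is an average of isometries, so $\Vert ff'\Vert\le\Vert f\Vert\Vert f'\Vert$. Let $|f|_1$ be the sum of the absolute values of the coefficients. The tensor has $T^j$ entries, so $|f|_1\le e^j\Vert f\Vert$.

Let $\alpha_j=1/j+\max_sG\Vert g_j\Vert(s)$. Then $\Vert W_j\Vert\le\alpha_j$, $\Vert A_j\Vert\le2\alpha_j$ and $G\Vert g_j\Vert^2\le\alpha_j^2$. Lemma A.1 and the identity $A_j=\nabla W_j-g_j$ give

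$$G\,\mathbb E_a\Vert\nabla W_j\Vert^2\le3L\alpha_j^2,\qquad G\,\mathbb E_a\Vert A_j\Vert^2\le8L\alpha_j^2. \tag{11}$$

In each term of $g_j$, apply Cauchy–Schwarz to two factors and the uniform bound to the rest. This yields

$$\alpha_j\le\frac1j+2L\sum_{n=2}^j\frac{2^n}{n!}\sum_{j_1+\dots+j_n=j}\alpha_{j_1}\cdots\alpha_{j_n}.$$

The partial sums $\sigma_i=\sum_{j\le i}\alpha_j(24L)^{-j}$ thus satisfy $\sigma_{i+1}\le\frac1{23L}+2L(e^{2\sigma_i}-1-2\sigma_i)$. By induction,

$$\sum_j\alpha_j(24L)^{-j}\le\frac1{12L}. \tag{12}$$

**Truncation.** The map $\zeta(u)=4u/(1-u)^2$ sends the unit disc onto $\mathbb C\setminus(-\infty,-1]$. It sends $u_*=\tanh(B/4)$ to $e^B-1$. Let $\varrho=\exp(-e^{-B/2})$, so that $u_*\le\varrho^2$. For $t\in[0,1]$ and $\cos\beta=1-2t$,

$$1+t\zeta(u)=\frac{(1-e^{i\beta}u)(1-e^{-i\beta}u)}{(1-u)^2}.$$

On the circle $|u|=\varrho$, both $\bar\rho$ and $1/\rho$ are therefore at most $\big(\frac{1+\varrho}{1-\varrho}\big)^2\le9e^B$. With (10), this shows that $\Vert w_\zeta\Vert_\infty$ and $\Vert\nabla w_\zeta\Vert_{\mathcal E}$ are at most $e^{O(B)}$ there.

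Let $\widetilde w$ be the degree-$k$ Taylor polynomial of $u\mapsto w_{\zeta(u)}$, evaluated at $u_*$. Cauchy's estimate gives

$$\Vert\widetilde w-w^*\Vert_\infty+\Vert\nabla\widetilde w-\nabla w^*\Vert_{\mathcal E}\le e^{O(B)}\varrho^k .$$

Choose $k=\lceil Ce^{B/2}(B+\log(1/\epsilon))\rceil$, so that this is at most $e^{-4B}\epsilon/2$.

**Sampling.** We have $\widetilde w=\sum_{j\le k}\gamma_jW_j$, with weights $\gamma_j$ that do not depend on $x$. Let $u_0=1/(270L)$. The series $\zeta(u)$ has non-negative coefficients, so

$$0\le\gamma_j\le u_0^{-k}\zeta(u_0)^j\le u_0^{-k}(24eL)^{-j}.$$

By (11) and (12), both $|\widetilde w(s)|_1$ and $\big\Vert\,|\nabla\widetilde w|_1\big\Vert_{\mathcal E}$ are at most $u_0^{-k}$.

Let $f$ be one of the polynomials $\widetilde w(s)$ or $\nabla\widetilde w(s,a)$, and assume it is non-zero. Then $f/|f|_1$ is the mean of a random signed monomial, which is $k$-Lipschitz on $[0,1]^{\mathcal T}$. Apply Lemma A.2 with $\eta=u_0^ke^{-4B}\epsilon/2$. It gives a polynomial with $T(2L)^{O(k)}$ monomials that is within $\eta|f|_1$ of $f$ everywhere. These polynomials satisfy (4). ∎

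### A.6 Proof of Theorem 5.3

Use terminal states $(i,\pm1)$ for $i\le m$, and one state $s_I$ for each $n$-element set $I\subset\{1,\dots,m\}$. The actions at $s_I$ are the vectors $a\in\{\pm1\}^I$ with $\prod_ia_i=1$. Action $a$ leads to $(i,a_i)$ for a uniformly random $i\in I$. Take $\mu$ uniform, $\mathcal R=-1$ and $r_0=0$.

For $x\in\{\pm1\}^m$, give reward $B$ to the states $(i,x_i)$ and zero to the others. By (1),

$$e^{w^*(s_I)}=e^{B/2}\Big(\cosh^n\tfrac B{2n}+\sinh^n\tfrac B{2n}\prod_{i\in I}x_i\Big).$$

So $w^*(s_I)$ takes one of two values, according to the sign of $\prod_{i\in I}x_i$. These differ by at least $2\tanh^n(B/2n)>2\epsilon$. Since $g$ is monotone, a threshold on $\langle\psi,\phi\rangle$ separates the two cases. Some matrix of rank at most $d+1$ therefore has the sign pattern $X(I,x)=\prod_{i\in I}x_i$.

Forster's theorem [29] states that such a matrix has rank at least $\sqrt{n_1n_2}/\Vert X\Vert_{\mathrm{op}}$, where $X$ is $n_1\times n_2$. Here $n_1=\binom mn$, and the rows of $X$ are orthogonal, so $\Vert X\Vert_{\mathrm{op}}=\sqrt{n_2}$. ∎

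### A.7 Proof of Theorem 6.1

Let $m=\lfloor T/2\rfloor$, and use terminal states $(j,\pm1)$ for $j\le m$. Take a code $\mathcal C\subset\{\pm1\}^m$ with at least $e^{m/8}$ words at pairwise distance at least $m/4$.

Each subset $\mathcal F\subset\mathcal C$ defines an MDP with one non-terminal state. Action $a\in\mathcal F$ leads to $(j,a_j)$ for a uniformly random $j$. One further action, of default probability at least $1/2$, leads to a uniformly random one of the $2m$ terminal states. All actions have the same non-terminal reward, which we ignore.

For $a\in\mathcal C$, give reward $12$ to the states $(j,a_j)$ and zero to the others. If $a\in\mathcal F$, playing $a$ incurs a penalty of at most $\log4$, so the optimal value is at least $12-\log4>10$. If $a\notin\mathcal F$, every action has expected terminal reward at most $9$. Values accurate to $1/2$ therefore determine $\mathcal F$, which takes $|\mathcal C|$ bits. ∎
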